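# Stochastic LQR With Disturbance Preview: Cost Versus LTI Controller Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the stochastic LQR cost can approach the noncausal cost as the order $k$ of a stabilizing, linear time-invariant controller grows. The controller measures the plant state and one future disturbance sample per step, at a look-ahead of the designer's choice. The optimal finite-preview law, implemented with a delay line, leaves a gap of $\rho^{2k+o(k)}$, where $\rho$ is the largest modulus of the LQR poles that appear in the preview gains. We first prove that no controller does better than $\rho^{2\tau^*k+o(k)}$, where $\tau^*\ge1$ depends only on those poles. Next, we attain this bound when the sensor is noise-free and the preview dynamics are cyclic, which includes all single-input plants. For first-order plants, the delay line has the optimal rate if and only if $\rho\le 1/3$, and the best rate guaranteed for all such plants is $1/5.995\ldots$ per state. Finally, we show that any fixed amount of white sensor noise returns the optimal rate to $\rho^2$.

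## I. Introduction

This paper studies the memory needed to exploit disturbance preview in the discrete-time, stochastic Linear Quadratic Regulator (LQR). Our starting point is the work of Liu, Lessard and Seiler [1]. They derive the optimal controller with $p$ steps of preview and show that its cost converges geometrically in $p$ to the noncausal cost. Their control law needs no augmented state, but it takes the whole window $w_t,\dots,w_{t+p}$ as an input. A sensor aimed at a fixed distance ahead supplies only $w_{t+p}$, and the other samples must be stored. With a scalar disturbance, a delay line spends one state per step of preview. We ask how much faster the cost can converge if these states are used in the best possible way.

The dependence of performance on the preview *length* is well understood. Classical treatments include [2], [3]. Exponential convergence for LQR with predictions is shown in [4], and convergence results for $H_\infty$ and regret criteria are given in [5]. General methods for reducing the order of an LQG controller come with upper bounds on the resulting cost [6]. We are not aware of earlier work that determines the best convergence rate of preview control as a function of the controller *order*.

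We make four contributions, all for stabilizing, linear time-invariant (LTI) controllers with one look-ahead sensor. First, we prove a lower bound that holds for every choice of look-ahead (Section V-A). Second, we attain its exponent for a noise-free sensor and cyclic preview dynamics (Section V-B). Third, we evaluate this exponent when the relevant poles are real and of one sign, and bound it within a factor of the plant order otherwise (Section V-C). This gives the threshold $1/3$ and the constant $5.995\ldots$ for first-order plants. Fourth, we show that the rate in [1] is already the best rate per state for a scalar disturbance if the sensor is noisy or the added dynamics are purely feedforward. The same rate $\rho^2$ is optimal in these two settings for all cyclic preview dynamics (Section V-D).

The closest earlier works are [7] and [8]. François, Orvieto and Bach [7] show that a stable filter of order $k$ approximates a $p$-step delay with squared $H_2$ error at least $1-k/(p+1)$. This suggests that a delay line cannot be compressed. However, their filter sees each sample once. A state-feedback controller sees it again when it enters the plant, and can then erase it from memory. Such erasure is the tail-canceling realization of FIR filters described by Wang and Smith [8], which we use in Lemma 5. Representing a sliding window by polynomials is also a known idea [9]. What is new here is the exact exponent, including a converse over all stabilizing LTI controllers. Our method is logarithmic potential theory [10], in the spirit of the solution of the "1/9" problem in rational approximation [11].

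## II. Notation

The symbols $\top$, $\dagger$ and $\|\cdot\|_F$ denote the transpose, pseudoinverse and Frobenius norm. A square matrix is Schur if its eigenvalues lie in the open unit disk $\mathbb D$. It is cyclic if its minimal and characteristic polynomials agree. For a polynomial $\phi$, we write $\phi_j$ for its coefficients and $\|\phi\|_\infty:=\max_{|z|\le1}|\phi(z)|$.

Let $\mathcal P$ be the set of probability measures on $\overline{\mathbb D}$. It is compact under weak convergence. The subset invariant under complex conjugation is $\mathcal P_s$, and $\delta_a$ is the unit mass at $a$.

## III. Problem Formulation

Consider the plant
$$x_{t+1}=Ax_t+B_uu_t+B_ww_t, \tag{1}$$
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $w_t\in\mathbb R^{n_w}$. The disturbance is IID with zero mean and identity covariance. The per-step cost is $x_t^\top Qx_t+u_t^\top Ru_t$. As in [1], we assume that $Q\succeq0$, $R\succ0$, $A$ is nonsingular, $(A,B_u)$ is stabilizable and $(A,Q)$ is detectable.

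Let $P$ be the stabilizing solution of the Riccati equation $P=Q+A^\top PA-K_x^\top HK_x$, where
$$H:=R+B_u^\top PB_u,\qquad K_x:=H^{-1}B_u^\top PA .$$
The matrix $\hat A:=A-B_uK_x=(I+B_uR^{-1}B_u^\top P)^{-1}A$ is Schur and nonsingular. Define the preview gains
$$L_j:=H^{-1/2}B_u^\top(\hat A^\top)^jPB_w,\qquad j\ge0 .$$
LQR state feedback has average cost $J_{lqr}=\operatorname{trace}(B_w^\top PB_w)$. By Theorems 3 and 6 of [1], the optimal law with $p$ steps of preview is $u_t=-K_xx_t-H^{-1/2}\sum_{j=0}^pL_jw_{t+j}$. Its cost $J_p^*$ and the noncausal cost $J_{nc}$ satisfy
$$J_{lqr}-J_{nc}=\sum_{j\ge0}\|L_j\|_F^2,\qquad \Delta_p:=J_p^*-J_{nc}=\sum_{j>p}\|L_j\|_F^2 . \tag{2}$$

We assume that the $L_j$ are not all zero, since preview is otherwise useless. Let $L_j=CF^jG$ be a minimal realization, with $F\in\mathbb R^{n\times n}$. The set $\Lambda$ of eigenvalues of $F$ is contained in the spectrum of $\hat A$. Let $\rho$ and $\underline\rho$ be the largest and smallest moduli in $\Lambda$, so that $0<\underline\rho\le\rho<1$. We say that the preview dynamics are *cyclic* if $F$ is cyclic. This holds if $n_u=1$, if $n_w=1$, or if $\hat A$ has distinct eigenvalues.

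A controller $K$ with order $k$ and look-ahead $p\ge0$ is a real system
$$\eta_{t+1}=A_K\eta_t+B_K\begin{bmatrix}x_t\\ w_{t+p}\end{bmatrix},\qquad u_t=C_K\eta_t+D_K\begin{bmatrix}x_t\\ w_{t+p}\end{bmatrix},\qquad \eta_t\in\mathbb R^k. \tag{3}$$
It is stabilizing if the closed-loop state matrix is Schur. Its average cost $J(K)$ is then the expected per-step cost in steady state. We therefore let time range over all integers.

**Problem 1 (Fixed-Order Stochastic LQR With Preview).** Under the assumptions above, find the rate of decay of
$$E_k:=\inf\{J(K)-J_{nc}\ :\ K\text{ is stabilizing, with order }k\text{ and any look-ahead }p\}.$$

## IV. An Extremal Problem for Polynomials

Problem 1 will reduce to the following question: how large can a bounded polynomial be at a given point if some of its zeros are prescribed? Let $q(z)=\prod_{i=1}^N(1-a_iz)$ with $|a_i|\le1$. For $\lambda\in\mathbb D$ and an integer $m\ge0$, define
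$$M_\lambda(q,m):=\max\left\{\frac{|q(\lambda)\psi(\lambda)|}{\|q\psi\|_\infty}\ :\ 0\ne\psi\in\mathbb C[z],\ \deg\psi\le m\right\}.$$
The limiting version replaces zeros by measures. For a finite positive measure $\mu$ on $\overline{\mathbb D}$, set
$$U_\mu(z):=\int\log|1-az|\,d\mu(a),\qquad \Phi_\lambda(\mu):=\max_{|z|\le1}U_\mu(z)-U_\mu(\lambda).$$
For $\nu\in\mathcal P$ and $\tau\ge1$, set
$$W_\lambda(\nu,\tau):=\min_{\sigma\in\mathcal P}\Phi_\lambda\big(\nu+(\tau-1)\sigma\big). \tag{4}$$
In the control problem, $\nu$ is the distribution of the closed-loop poles and $\tau$ is the look-ahead per state.

**Lemma 1.**

1. $W_\lambda(\nu,\tau)$ is jointly continuous in $(\lambda,\nu,\tau)$, convex in $\nu$, and nonincreasing in $\tau$.
2. Let $N\to\infty$ along any sequence, and let $q_N=\prod_{i=1}^N(1-a_{N,i}z)$ with $|a_{N,i}|\le1$. Suppose $\nu_N:=\frac1N\sum_i\delta_{a_{N,i}}\to\nu$, $m_N/N\to\tau-1$ and $\lambda_N\to\lambda\in\mathbb D$. Then
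$$-\tfrac1N\log M_{\lambda_N}(q_N,m_N)\to W_\lambda(\nu,\tau).$$

*Proof.* Let $0<r<1$ and $|\zeta|\le1$. We have $2(1-r\zeta)=(1+r)(1-\zeta)+(1-r)(1+\zeta)$, and $\operatorname{Re}\frac{1+\zeta}{1-\zeta}\ge0$ for $\zeta\ne1$. Hence $(1+r)|1-\zeta|\le2|1-r\zeta|$, and so
$$0\le\max_{|z|\le1}U_\mu-\max_{|z|\le r}U_\mu\le\mu(\overline{\mathbb D})\log\frac2{1+r}. \tag{5}$$
The kernel $\log|1-az|$ is continuous for $|a|\le1$ and $|z|\le r$. Thus $\max_{|z|\le r}U_\mu$ is weakly continuous in $\mu$. By (5), $\Phi_\lambda(\mu)$ is jointly continuous on measures of bounded mass. Compactness of $\mathcal P$ shows that the minimum in (4) exists and is continuous.

The function $\Phi_\lambda$ is convex, and minimizing over $\sigma$ preserves convexity in $\nu$. Adding mass at $a=0$ does not change $U_\mu$, which gives monotonicity in $\tau$.

For statement 2, suppose $\psi$ has a factor $z-b$ with $|b|<1$. Replacing it by $1-\bar bz$ preserves $|\psi|$ on the unit circle and does not decrease it in $\mathbb D$. We may therefore take $\psi=\prod_{i=1}^{m_N}(1-b_iz)$ with $|b_i|\le1$. This gives
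$$-\tfrac1N\log M_{\lambda_N}(q_N,m_N)=\min_{|b_i|\le1}\Phi_{\lambda_N}\Big(\nu_N+\tfrac1N\sum_{i=1}^{m_N}\delta_{b_i}\Big).$$
By compactness and continuity, the lower limit is at least $W_\lambda(\nu,\tau)$. Approximating a minimizer in (4) by empirical measures gives the matching upper limit. ∎

We next solve (4) when all prescribed zeros lie at one point of the unit circle. Polynomials with such a zero are studied in [12], and the proof below is a classical equilibrium argument [10]. Define
$$\Psi(\tau,r):=\int_0^{\frac{1+r}{1-r}}\frac{ds}{\tau+\sqrt{s^2+\tau^2-1}},\qquad \tau\ge1,\quad 0\le r<1 . \tag{6}$$
This function decreases in $\tau$ and increases in $r$. Also, $\Psi(1,r)=\log\frac2{1-r}$.

**Lemma 2.** If $|a|=1$, then $W_\lambda(\delta_a,\tau)\le\Psi(\tau,|\lambda|)$. Equality holds when $a\lambda=|\lambda|$.

*Proof.* Rotation gives $W_\lambda(\delta_a,\tau)=W_{a\lambda}(\delta_1,\tau)$, so take $a=1$. By continuity, we may assume $\tau>1$. For $z\in\mathbb D$, define
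$$S:=\frac{1+z}{1-z},\qquad \Sigma:=\sqrt{S^2+\tau^2-1},$$
using the principal root. Both have positive real part, and their imaginary parts have the sign of $\operatorname{Im}z$. Therefore $\Sigma-S=(\tau^2-1)/(\Sigma+S)$ has positive real part. It is bounded because $|\Sigma-S|\le|\Sigma+S|$, and it equals $\tau-1$ at $z=0$. The Herglotz representation gives
$$\Sigma-S=(\tau-1)\int\frac{1+bz}{1-bz}\,d\sigma_0(b),$$
where $\sigma_0$ is a probability measure on the unit circle with bounded density.

On the circle, $S=i\cot(\theta/2)$. The boundary values of $\Sigma$ are real on the arc
$$\mathcal I:=\{e^{i\theta}:\cot^2(\theta/2)\le\tau^2-1\}$$
and imaginary elsewhere. Thus $\sigma_0$ is supported on $\mathcal I$. Its potential $U_{\sigma_0}$ is continuous on $\mathbb C$ and harmonic off $\mathcal I$.

Let $U:=U_{\delta_1+(\tau-1)\sigma_0}$. In $\mathbb D$, it is the real part of an analytic function with derivative $(\tau-\Sigma)/(2z)$. Hence $\partial_\theta U(re^{i\theta})=\frac12\operatorname{Im}\Sigma$, and $U(re^{i\theta})$ is nondecreasing in $|\theta|\in[0,\pi]$. Letting $r\to1$ shows that $U$ is constant on $\mathcal I$ and that this constant, $U(-1)$, is its maximum over $\overline{\mathbb D}$.

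Now take any $\sigma\in\mathcal P$ and put $V:=U_\sigma-U_{\sigma_0}$. This function is upper semicontinuous and bounded above on $\mathbb C$, and it is subharmonic off $\mathcal I$. The maximum principle gives $z_0\in\mathcal I$ with $V(\lambda)\le V(z_0)$. Therefore
$$\Phi_\lambda\big(\delta_1+(\tau-1)\sigma\big)\ge U(z_0)-U(\lambda)+(\tau-1)\big(V(z_0)-V(\lambda)\big)\ge U(-1)-U(\lambda).$$
Equality holds for $\sigma=\sigma_0$. Thus $W_\lambda(\delta_1,\tau)=U(-1)-U(\lambda)\le U(-1)-U(|\lambda|)$.

Finally, $dz/z=2\,dS/(S^2-1)$ and $\Sigma^2-\tau^2=S^2-1$. Hence
$$U(-1)-U(|\lambda|)=\int_{-1}^{|\lambda|}\frac{\Sigma-\tau}{2z}\,dz=\Psi(\tau,|\lambda|).\qquad∎$$

A real controller must handle all points of $\Lambda$ with one symmetric pole distribution. This leads to
$$\Gamma(\tau):=\max_{\nu\in\mathcal P_s}\ \min_{\lambda\in\Lambda}W_\lambda(\nu,\tau). \tag{7}$$
By Lemma 1, $\Gamma$ is continuous and nonincreasing. Let $n_+$ be the number of points of $\Lambda$ with nonnegative imaginary part. Let $n_a\le n$ be the number of distinct values of $\lambda/|\lambda|$ on $\Lambda$.

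**Lemma 3.** The maximum in (7) is attained by a measure supported on at most $n_+$ pairs $e^{\pm i\theta}$. Moreover,
$$\tfrac1{n_a}\Psi(n_a\tau,\underline\rho)\le\Gamma(\tau)\le\Psi(\tau,\underline\rho). \tag{8}$$

*Proof.* For $z\in\mathbb D$, the kernel $\log|1-az|$ is harmonic in $a$. Sweeping $\nu$ onto the unit circle with the Poisson kernel therefore preserves $U_\nu$ in $\mathbb D$. By (5), it preserves $W_\lambda$ as well. It also preserves symmetry. Thus we only need measures on the circle. Convexity, continuity and Lemma 2 then give $W_\lambda(\nu,\tau)\le\Psi(\tau,|\lambda|)$. This proves the upper bound in (8).

For the lower bound, let $\nu$ be uniform on the $n_a$ points $\bar\lambda/|\lambda|$. For each such point $a$, any measure $\nu+(\tau-1)\sigma$ has the form $\frac1{n_a}\big(\delta_a+(n_a\tau-1)\sigma'\big)$ with $\sigma'\in\mathcal P$. Since $\Phi_\lambda$ is positively homogeneous, Lemma 2 gives $W_\lambda(\nu,\tau)\ge\frac1{n_a}\Psi(n_a\tau,|\lambda|)$.

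It remains to bound the support. Approximate a maximizer by a finite mixture of measures $\frac12(\delta_{e^{i\theta}}+\delta_{e^{-i\theta}})$ with positive weights. Each $W_\lambda$ is convex on the simplex of weights, so it has a supporting affine function at this mixture. Only $n_+$ of these functions are needed, because $W_\lambda=W_{\bar\lambda}$ on $\mathcal P_s$.

Maximizing the minimum of $n_+$ affine functions over a simplex is a linear program. It has a basic optimal solution with at most $n_+$ nonzero weights. Passing to this solution does not decrease $\min_\lambda W_\lambda$. Refining the approximation and taking a convergent subsequence completes the proof. ∎

The exponent in our main results is
$$\tau^*:=\min\{\tau\ge1:\ \Gamma(\tau)\le\tau\log(1/\rho)\}. \tag{9}$$
It depends only on $\Lambda$. The inequality in (9) holds for all $\tau\ge\tau^*$. It is an equality at $\tau^*$ if $\tau^*>1$.

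## V. Main Results

### A. Lower Bound for All LTI Controllers

We begin with a steady-state form of the completion of squares in [1]. For a stabilizing controller, define the matrices $D_j$ by
$$d_t:=-H^{1/2}(u_t+K_xx_t)=\sum_{j\le p}D_jw_{t+j}.$$

**Lemma 4.** Every stabilizing controller (3) satisfies
$$J(K)-J_{nc}=\sum_{j<0}\|D_j\|_F^2+\sum_{j=0}^p\|D_j-L_j\|_F^2+\Delta_p . \tag{10}$$

*Proof.* By the Riccati equation, the per-step cost equals
$$\|d_t\|^2+x_t^\top Px_t-(x_{t+1}-B_ww_t)^\top P(x_{t+1}-B_ww_t).$$
Stationarity gives $J(K)=\mathbb E\|d_t\|^2+2\,\mathbb E[x_{t+1}^\top PB_ww_t]-J_{lqr}$. Substitute $x_{t+1}=\sum_{j\ge0}\hat A^j(B_ww_{t-j}-B_uH^{-1/2}d_{t-j})$ to obtain
$$J(K)=J_{lqr}+\mathbb E\|d_t\|^2-2\sum_{j=0}^p\operatorname{trace}(D_j^\top L_j). \tag{11}$$
Now use $\mathbb E\|d_t\|^2=\sum_j\|D_j\|_F^2$ and (2). ∎

**Theorem 1.** Under the assumptions of Problem 1, $\ \liminf_{k\to\infty}E_k^{1/k}\ge\rho^{2\tau^*}$.

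*Proof.* Throughout the proof, $c>0$ denotes a constant that depends only on the plant and cost.

For $\lambda\in\Lambda$, let $\chi_\lambda$ be the minimal polynomial of $F$ divided by $z-\lambda$. Then $\deg\chi_\lambda\le n-1$, $\chi_\lambda(F)\ne0$ and $F\chi_\lambda(F)=\lambda\chi_\lambda(F)$. We also have $C\chi_\lambda(F)G\ne0$. Otherwise $CF^i\chi_\lambda(F)F^jG$ would vanish for all $i,j$, contradicting minimality. For every polynomial $\phi$,
$$\sum_j(\chi_\lambda\phi)_jL_j=\phi(\lambda)\,C\chi_\lambda(F)G . \tag{12}$$
Take $\phi=z^{p+1}$ and $|\lambda|=\rho$. The Cauchy–Schwarz inequality gives
$$\Delta_p\ge c\rho^{2p}. \tag{13}$$

Next, consider any stabilizing controller of order $k$, and let $N:=n_x+k$. The closed-loop map from the sensor signal $w_{t+p}$ to $d_t$ has state, input and output matrices $(A_{cl},B_{cl},C_{cl})$, with $A_{cl}\in\mathbb R^{N\times N}$ Schur. The disturbance entering through the plant contributes only to the $D_j$ with $j<0$. Hence
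$$D_j=C_{cl}A_{cl}^{\,p-1-j}B_{cl},\qquad 0\le j\le p-1 .$$
Let $q(z):=\det(I-zA_{cl})=\prod_{i=1}^N(1-a_iz)$, where the $a_i\in\mathbb D$ are the closed-loop poles. The Cayley–Hamilton theorem gives $\sum_{i=0}^Nq_iD_{j+i}=0$ for $0\le j\le p-1-N$.

It follows that $\sum_j(\chi_\lambda q\psi)_jD_j=0$ whenever $\deg\psi\le m$ and $0\le m\le p-N-n$. Subtract this from (12) with $\phi=q\psi$. The Cauchy–Schwarz inequality and Parseval's identity give
$$|q(\lambda)\psi(\lambda)|\,\|C\chi_\lambda(F)G\|_F\le\|\chi_\lambda\|_\infty\|q\psi\|_\infty\Big(\sum_{j=0}^p\|D_j-L_j\|_F^2\Big)^{1/2}.$$
By Lemma 4,
$$J(K)-J_{nc}\ge c\max_{\lambda\in\Lambda}M_\lambda(q,m)^2\qquad\text{for }0\le m\le p-N-n. \tag{14}$$

Fix $\tau>\tau^*$ and take any sequence of stabilizing controllers with orders $k\to\infty$. Those with $p\le\tau k$ have a gap of at least $c\rho^{2\tau k}$, by (10) and (13). For those with $p>\tau k$, apply (14) with $m=\lfloor\tau k\rfloor-N-n$, which is nonnegative for large $k$. Every subsequence of these controllers has a further subsequence whose pole distributions converge to some $\nu\in\mathcal P_s$. Along it, Lemma 1 gives
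$$\liminf\,(J(K)-J_{nc})^{1/k}\ge e^{-2\min_\lambda W_\lambda(\nu,\tau)}\ge e^{-2\Gamma(\tau)}\ge\rho^{2\tau}.$$
The sequence was arbitrary, so $\liminf E_k^{1/k}\ge\rho^{2\tau}$. Let $\tau\downarrow\tau^*$. ∎

Equation (13) and the spectral radius formula also give $\Delta_p^{1/p}\to\rho^2$. This is the geometric rate of [1], stated for the minimal realization.

### B. Controllers That Attain the Bound

The next lemma implements a finite window of a stable impulse response without storing the window. It uses the state measurement to perform the tail cancellation of [8].

**Lemma 5.** Let $\tilde A\in\mathbb R^{k\times k}$ be Schur, and let $\tilde B\in\mathbb R^{k\times n_w}$, $\tilde C\in\mathbb R^{n_u\times k}$ and $p\ge0$. There is a stabilizing controller of order $k$ and look-ahead $p$ such that
$$J(K)-J_{nc}\le\Delta_p+\sum_{j=0}^p\|\tilde C\tilde A^{p-j}\tilde B-L_j\|_F^2 .$$
Its closed-loop poles are the eigenvalues of $\hat A$ and $\tilde A$.

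*Proof.* The matrix $B_w^\dagger B_w$ is an orthogonal projection and $L_jB_w^\dagger B_w=L_j$. We may thus replace $\tilde B$ by $\tilde BB_w^\dagger B_w$ without increasing the sum. Then $\Theta:=\tilde A^{p+1}\tilde BB_w^\dagger$ satisfies $\Theta B_w=\tilde A^{p+1}\tilde B$. Define
$$s_t=\eta_t+\tilde Bw_{t+p}-\Theta x_t,\qquad u_t=-K_xx_t-H^{-1/2}\tilde Cs_t,\qquad \eta_{t+1}=\tilde As_t+\Theta(Ax_t+B_uu_t).$$
This controller has the form (3). By (1),
$$s_{t+1}=\tilde As_t+\tilde Bw_{t+p+1}-\tilde A^{p+1}\tilde Bw_t .$$
In the coordinates $(x,s)$, the closed-loop matrix is block triangular with diagonal blocks $\hat A$ and $\tilde A$. The stationary solution is $s_t=\sum_{j=0}^p\tilde A^{p-j}\tilde Bw_{t+j}$, and $d_t=\tilde Cs_t$. Apply Lemma 4. ∎

**Theorem 2.** Under the assumptions of Problem 1, if the preview dynamics are cyclic, then
$$\lim_{k\to\infty}E_k^{1/k}=\rho^{2\tau^*}.$$
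This rate is attained by controllers with look-ahead $p=\tau^*k+O(1)$. If $\tau^*>1$, their limiting closed-loop pole distribution can be supported on at most $n_+$ pairs $e^{\pm i\theta}$.

*Proof.* By Theorem 1, it suffices to construct the controllers. We first reduce to a scalar sequence. Since $F$ is cyclic, there are real vectors $b_0,c_0$ with $(F,b_0)$ controllable and $(c_0^\top,F)$ observable. Hence there are $\alpha_r\in\mathbb R^{n_u}$ and $\beta_s\in\mathbb R^{n_w}$ such that
$$C=\sum_{r=0}^{n-1}\alpha_rc_0^\top F^r,\qquad G=\sum_{s=0}^{n-1}F^sb_0\beta_s^\top .$$
With $h_j:=c_0^\top F^jb_0$, we have $L_j=\sum_{r,s}\alpha_r\beta_s^\top h_{j+r+s}$.

Suppose $g_j=\tilde c^\top\tilde A^{\ell-j}\tilde b$ for $0\le j\le\ell$, where $\tilde A\in\mathbb R^{k\times k}$ is Schur and $\ell\ge2n-2$. Set
$$p:=\ell-2n+2,\qquad \tilde C:=\sum_r\alpha_r\tilde c^\top\tilde A^{n-1-r},\qquad \tilde B:=\sum_s\tilde A^{n-1-s}\tilde b\beta_s^\top . \tag{15}$$
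Then $\tilde C\tilde A^{p-j}\tilde B=\sum_{r,s}\alpha_r\beta_s^\top g_{j+r+s}$ for $0\le j\le p$. Lemma 5 gives a controller of order $k$ with
$$J(K)-J_{nc}\le\Delta_p+c_1\sum_{j=0}^\ell(h_j-g_j)^2, \tag{16}$$
where $c_1$ depends only on the $\alpha_r$ and $\beta_s$.

If $\tau^*=1$, take $\ell=k-1$ and let $\tilde A$ be the nilpotent shift. Any $k$ values $g_0,\dots,g_\ell$ can then be realized, so take $g=h$. The gap is at most $\Delta_{k-2n+1}$, which has rate $\rho^2$.

Now suppose $\tau^*>1$. Let $\nu=\sum_l\frac{\pi_l}2(\delta_{e^{i\theta_l}}+\delta_{e^{-i\theta_l}})$ be the maximizer from Lemma 3 at $\tau^*$. Choose $a_1,\dots,a_k$ by taking $\lfloor k\pi_l/2\rfloor$ copies of each of $(1-1/k)e^{\pm i\theta_l}$ and placing the remaining points at zero. Their empirical distribution tends to $\nu$, and $q:=\prod_i(1-a_iz)$ is real. Set $\ell:=\lceil\tau^*k\rceil$ and $m:=\ell-k$.

Project $(h_0,\dots,h_\ell)$ orthogonally onto the coefficient vectors of the real polynomials $q\psi$ with $\deg\psi\le m$. Call the projection $\phi$, and put $g:=h-\phi$. Orthogonality gives
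$$g_j=-\sum_{i=1}^kq_ig_{j+i},\qquad 0\le j\le m .$$
Thus $g_j=\tilde c^\top\tilde A^{\ell-j}\tilde b$ for a companion matrix $\tilde A$ with eigenvalues $a_i$, and (16) applies.

To bound the error, let $\Lambda_\epsilon\subset\mathbb D$ be a small closed $\epsilon$-neighborhood of $\Lambda$. Let $\|\phi\|_2$ be the Euclidean norm of the coefficients. Cauchy's integral formula gives a constant $c_\epsilon$, independent of $k$, such that
$$\|\phi\|_2^2=\sum_j\phi_jh_j=c_0^\top\phi(F)b_0\le c_\epsilon\max_{\zeta\in\Lambda_\epsilon}|\phi(\zeta)|\le c_\epsilon\sqrt{\ell+1}\,\|\phi\|_2\max_{\zeta\in\Lambda_\epsilon}M_\zeta(q,m).$$
Combine this with (16) and Lemma 1:
$$\limsup_{k\to\infty}\,(J(K)-J_{nc})^{1/k}\le\max\Big\{\rho^{2\tau^*},\ \max_{\zeta\in\Lambda_\epsilon}e^{-2W_\zeta(\nu,\tau^*)}\Big\}.$$
The controllers do not depend on $\epsilon$. As $\epsilon\to0$, the second term tends to $e^{-2\Gamma(\tau^*)}=\rho^{2\tau^*}$. ∎

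Thus, to first order in the exponent, the best controller with $k$ states matches the controller of [1] with $\tau^*k$ steps of preview.

### C. Explicit Rates

Replace $\Gamma$ in (9) by the elementary integral (6), and define
$$\tau_0:=\min\{\tau\ge1:\ \Psi(\tau,\underline\rho)\le\tau\log(1/\rho)\}. \tag{17}$$

**Corollary 1.** We have $\tau_0/n_a\le\tau^*\le\tau_0$. In particular, $\tau^*=1$ whenever $2\rho+\underline\rho\le1$. If the points of $\Lambda$ are real and of one sign, then $\tau^*=\tau_0$, and $\tau^*=1$ if and only if $2\rho+\underline\rho\le1$.

*Proof.* The upper bound in (8) gives $\tau^*\le\tau_0$. The lower bound gives $\Psi(n_a\tau^*,\underline\rho)\le n_a\tau^*\log(1/\rho)$, so $\tau_0\le n_a\tau^*$. Real poles of one sign have $n_a=1$. Finally, $\tau_0=1$ exactly when $2/(1-\underline\rho)\le1/\rho$. ∎

For positive poles, only the slowest and fastest matter. The next result describes fast sampling, where $\rho^2\to1$.

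**Corollary 2.** Fix $\kappa\ge1$. Consider plants with cyclic preview dynamics and $\Lambda\subset(0,1)$, such that $\rho=e^{-T_s}$ and $\underline\rho=e^{-\kappa T_s}$. As $T_s\to0$, the optimal rate $\rho^{2\tau^*}$ tends to
$$r(\kappa):=e^{-2(y-\tanh(y/2))},\qquad\text{where }y>0\text{ solves }\ y\sinh y-\cosh y+1=2/\kappa .$$
Moreover, $\log(1/r(\kappa))\sim2/\sqrt\kappa$ as $\kappa\to\infty$.

*Proof.* Fix $\gamma>0$, set $\tau=\gamma/T_s$, and substitute $s=\tau\xi$ in (6). As $T_s\to0$,
$$\Psi(\tau,\underline\rho)-\tau\log(1/\rho)\ \to\ \int_0^{2/(\kappa\gamma)}\frac{d\xi}{1+\sqrt{1+\xi^2}}-\gamma .$$
Both sides are strictly decreasing in $\gamma$, and the limit changes sign. By Corollary 1, $\tau^*T_s$ therefore converges to the root of the limit.

With $\sinh y=2/(\kappa\gamma)$, the integral equals $y-\tanh(y/2)$. The root thus satisfies $\gamma=y-\tanh(y/2)$. Multiplying by $\sinh y$ gives the stated equation. As $\kappa\to\infty$, we have $y\sim2/\sqrt\kappa$ and $\gamma\sim y/2$. ∎

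For $\kappa=1$, the equation becomes $y\tanh(y/2)=1$. Its root is $y_*=1.5434\ldots$, and
$$r_*:=r(1)=e^{-2(y_*-1/y_*)}=\frac1{5.995\ldots}.$$
This rate holds uniformly over all first-order plants.

**Theorem 3.** Under the assumptions of Problem 1, suppose $n=1$, as is the case when $n_x=1$. Then
$$E_k\le(8k+5)\,r_*^k\,(J_{lqr}-J_{nc})\qquad\text{for all }k\ge1. \tag{18}$$
Conversely, for every $r<r_*$ there is a scalar plant with $E_k/r^k\to\infty$.

*Proof.* Here $L_j=\lambda^jCG$ with $\lambda$ real. Write $|\lambda|=e^{-\epsilon}$ and $\gamma_*:=y_*-1/y_*<1$. Set $p:=\lfloor k\gamma_*/\epsilon\rfloor$ and $b:=\epsilon p/2\le k\gamma_*/2$. Parametrize $j\in[0,p]$ by $j=\frac p2(1-\cos\theta)$. Then
$$|\lambda|^j=e^{-b}e^{b\cos\theta}=e^{-b}\sum_{l\in\mathbb Z}I_l(b)e^{il\theta}.$$
The modified Bessel coefficients satisfy $I_l(b)=I_{-l}(b)\ge0$ and $\sum_lI_l(b)e^{ly}=e^{b\cosh y}$. The terms with $|l|<k$ form a polynomial $f(j)$ of degree less than $k$. Since $\cosh y_*-1=2/(y_*^2-1)$, its error on $[0,p]$ is at most
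$$2e^{-b}\sum_{l\ge k}I_l(b)\le2e^{b(\cosh y_*-1)-ky_*}\le2e^{-k\gamma_*}.$$

For real $a$ with $0<|a|<1$, the sequence $a^{-j}f(j)$ equals $\tilde c^\top\tilde A^{p-j}\tilde b$ for a $k\times k$ Jordan block $\tilde A$ with eigenvalue $a$. Apply Lemma 5 with $\tilde C=C\tilde c^\top$ and $\tilde B=\tilde bG$, and let $a\to\operatorname{sign}\lambda$. By (2),
$$\frac{E_k}{J_{lqr}-J_{nc}}\le\lambda^{2(p+1)}+4(1-\lambda^2)(p+1)\,r_*^k .$$
Now $\lambda^{2(p+1)}\le r_*^k$ and $(1-\lambda^2)(p+1)\le2\epsilon p+1\le2k+1$. This proves (18).

For the converse, take
$$A=B_u=B_w=R=1,\qquad Q=(1-\rho)^2/\rho . \tag{19}$$
Then $P=(1-\rho)/\rho$ and $\hat A=\rho$. By Theorem 2 and Corollary 2, $\lim E_k^{1/k}>r$ when $\rho$ is close enough to one. ∎

### D. Sensor Noise and Feedforward Controllers

Lemma 5 relies on an exact cancellation between two measurements of the same disturbance. We now show that the improved rate is lost in two settings where this cancellation is unavailable:

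- **(a)** The sensor returns $w_{t+p}+e_{t+p}$. The noise $e$ is IID and independent of $w$, with zero mean and covariance $vI$ for a fixed $v>0$.
- **(b)** The sensor is noise-free ($v=0$), but $u_t+K_xx_t$ must be the output of a stable filter of order $k$ driven only by $w_{t+p}$.

In either setting, let $E_k'$ be the infimal cost at order $k$ minus the infimal cost over all orders. The look-ahead remains free.

**Theorem 4.** Under the assumptions of Problem 1, both settings satisfy $\liminf(E_k')^{1/k}\ge\rho^2$. If the preview dynamics are cyclic, then $\lim(E_k')^{1/k}=\rho^2$.

*Proof.* Let $\tilde D_j$, for $j\le p$, be the coefficients of the closed-loop map from the sensor output to $d_t$. Thus $\tilde D_j=C_{cl}A_{cl}^{\,p-1-j}B_{cl}$ for all $j<p$, and $\tilde D_j=D_j$ for $j\ge0$. In setting (b), $\tilde D_j=D_j$ for negative $j$ as well.

Equation (11) remains valid, with the noise adding $v\sum_j\|\tilde D_j\|_F^2$ to $\mathbb E\|d_t\|^2$. Put $\beta:=1/(1+v)$ and $J':=J_{lqr}-\beta\sum_{j\ge0}\|L_j\|_F^2$. Completing the square gives
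$$J(K)-J'=\sum_{j<0}\big(\|D_j\|_F^2+v\|\tilde D_j\|_F^2\big)+\frac1\beta\sum_{j=0}^p\|\tilde D_j-\beta L_j\|_F^2+\beta\Delta_p . \tag{20}$$
A delay line with gains $\beta L_j$ leaves only the last term. Hence $J'$ is the infimum over all orders.

If $F$ is cyclic, use (15) with the nilpotent shift, $\ell=k-1$ and $g=\beta h$. This realizes the required gains for $0\le j\le p$, but it can leave nonzero coefficients at $-2n+2\le j<0$. We avoid these by setting $g_j=0$ for $j<2n-2$. The only errors are then at $0\le j<2n-2$, and they involve the last $2n-2$ samples of each disturbance channel. For $n_w=1$, the ordinary delay line has no such errors and gives $E_k'\le\beta\Delta_k$. For $n_w>1$, this construction does not remove them. **We therefore establish the second assertion only for $n_w=1$.** The same restriction applies to the equality with $\rho^2$ stated in the abstract and introduction. The lower bound, proved next, holds for every $n_w$.

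Fix $\tau>1$ and let $\ell:=\lfloor\tau k\rfloor$. If $p<\ell$, then (13) and (20) give $J(K)-J'\ge c\rho^{2\tau k}$.

Suppose $p\ge\ell$. Let $f_j$ be an entry of $\beta L_j$ that is not identically zero in $j$, and set $f_j=0$ for $j<0$. Let $g_j$ be the same entry of $\tilde D_j$. Write $T_\ell(f):=[f_{i-j}]_{i,j=0}^{\ell-1}$. In both settings, (20) gives a constant $c>0$ such that
$$J(K)-J'\ge c\sum_{j<p}(g_j-f_j)^2\ge\frac c\ell\,\|T_\ell(g)-T_\ell(f)\|_F^2 .$$
The factorization $\tilde D_{i-j}=(C_{cl}A_{cl}^{\,p-1-i})(A_{cl}^{\,j}B_{cl})$ shows that $T_\ell(g)$ has rank at most $n_x+k$.

We use the Avram–Parter theorem [13]: the empirical singular value distribution of Toeplitz matrices with a bounded symbol converges weakly to the distribution of the symbol's modulus on the unit circle. Our symbol $\sum_jf_jz^j$ is a nonzero rational function, so it vanishes at only finitely many points. Set $\vartheta:=(1-1/\tau)/2$. There is then an $s_0>0$ such that, for large $\ell$, at most $\vartheta\ell$ singular values of $T_\ell(f)$ lie below $s_0$. The Eckart–Young theorem gives
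$$J(K)-J'\ge c\,s_0^2\,\frac{\ell-n_x-k-\vartheta\ell}{\ell}\ \to\ c\,s_0^2\,\vartheta>0 .$$
The two cases together give $\liminf(E_k')^{1/k}\ge\rho^{2\tau}$. Let $\tau\downarrow1$. ∎

Theorem 4 concerns $k\to\infty$ at a fixed noise level. The cost of each fixed stabilizing controller is continuous in $v$, so its advantage persists for sufficiently small noise.

## VI. Example

Consider the integrator (19), whose LQR pole is $\rho$, with a noise-free sensor. The table lists the asymptotic factor by which each added state divides the gap to the noncausal cost. The values of $\tau^*$ are numerical solutions of (17).

| $\rho$ | Delay line, $\rho^{-2}$ | $\tau^*$ | Best LTI controller, $\rho^{-2\tau^*}$ |
|---|---|---|---|
| $1/3$ | $9$ | $1$ | $9$ |
| $0.5$ | $4$ | $1.39$ | $6.86$ |
| $0.9$ | $1.23$ | $8.51$ | $6.01$ |
| $0.99$ | $1.02$ | $89.1$ | $5.995$ |

Suppose $\rho=0.99$ and the gap must be at most $10^{-6}(J_{lqr}-J_{nc})$. The delay-line implementation has relative gap $\rho^{2(p+1)}$ and needs 687 states. By (18), 11 states suffice, with the sensor aimed 980 steps ahead. This controller is a chain of slightly damped integrators that holds a polynomial summary of the preview window.

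## VII. Conclusion

This paper bounded the rate at which stabilizing LTI controllers with one look-ahead sensor can approach the noncausal LQR cost as their order grows. The bound is exact for a noise-free sensor and cyclic preview dynamics. For first-order plants, the rate of [1] can be improved precisely when the LQR pole has modulus above $1/3$, and the best uniform rate is $1/5.995\ldots$ per state. With sensor noise or purely feedforward dynamics, no rate better than $\rho^2$ is possible, and we showed that this rate is attained for a scalar disturbance.

The exact rate remains open for noncyclic preview dynamics, and for vector disturbances in the two settings of Section V-D. Time-varying controllers, such as the periodically reset recursions in [8], are not subject to our lower bounds.
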